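# A Cube-Root Law for Common Randomness in Distributed Synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alice and Bob observe IID correlated sources and send messages to Charles, who must imitate a prescribed channel to within vanishing total variation. All parties share randomness of rate $C$. With one encoder, this randomness saves at most $C$ in communication. We ask how much it can save with $K\ge2$ encoders. For finite sources of full support, we prove that the least sum rate satisfies $R^*(0)\le R^*(C)/\gamma+O(C^{1/(K+1)})$, where $\gamma\in(0,1]$ depends only on the sources and equals $1$ when they are independent. The bound is uniform over channels whose nonzero entries are bounded below. As a uniform bound, its exponent, which is $1/3$ for two encoders, is best possible. To show this, we determine up to constant factors the whole tradeoff for very noisy channels in which two or more sources interact. We also find the exact tradeoff for a random multiplexer of two independent uniform sources. On alphabets of size at least three, the saving for this fixed channel is of order $\sqrt C$.

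## I. Introduction

Distributed terminals that generate correlated randomness can draw on two resources, communication and common randomness. This article concerns the rate of exchange between them.

We work in the model of Atif, Padakandla and Pradhan [1]. Alice and Bob observe $X_1^n$ and $X_2^n$ and send separate messages to Charles. He outputs $Y^n$, and the triple must be nearly IID with a target probability mass function (PMF). All three share randomness of rate $C$. The coset codes of [1] divide this randomness into two independent parts, one per encoder. Any code of that form saves at most $C$ in sum rate, because each encoder could generate its own part and transmit it. Randomness that both encoders use cannot be replaced in this way, since there is no link between them. How much communication can it be worth?

For two independent sources, the worst case is of order $C^{1/3}$, taken over channels with a fixed output alphabet and nonzero entries bounded below. For $K$ encoders the exponent is $1/(K+1)$. For dependent sources of full support, the same exponent governs the additive term in a bound that also has a multiplicative constant (Thm. 1). The extremal channels are very noisy, and for these we find the order of the least sum rate at every $C$ (Thm. 2). They include the noisy modulo-two sum of [1], for which dividing the randomness loses an unbounded factor. Finally, we solve one fixed example exactly and find infinite slope at $C=0$ (Thm. 3).

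The subject begins with Wyner's soft covering [3]. Cuff [4] and Bennett et al. [5] found the tradeoff for one encoder. For two encoders, with randomness shared between each encoder and the decoder, bounds appear in [2], [6], [7], and tight results for independent sources in [7], [8]. Closest to our question, Kurri et al. [7] showed that randomness shared between the encoders can strictly help. Their scheme spends one bit to save one bit. Large gaps between public and private coins are known for simultaneous-message protocols with growing inputs [9], [10], whereas our alphabets are fixed. An infinite slope is known for a different resource, encoder cooperation over a multiple access channel [11]. For one encoder, the very noisy regime was studied in [12].

There are two difficulties. The first is that the converse must cover dependent sources, for which structured codes can beat unstructured ones. We use the hidden variable of Wagner and Anantharam [13], which also appears in the outer bound of [2], together with a moment inequality. The second is that fixing the common randomness leaves a scheme for a slightly wrong channel. An error $\theta$ can be corrected at positions where all encoders happen to reveal their inputs, but this costs $\theta^{1/K}$. We reach the optimal cost $\theta^{2/(K+1)}$ by a resampling construction based on the Efron–Stein inequality.

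We leave two questions open. One is whether the multiplicative constant can be removed for dependent sources. The other is the worst exponent for a channel that does not vary with $C$. For two independent sources, our results place it between $1/3$ and $1/2$.

## II. Preliminaries and Problem Statement

Alphabets are finite, logarithms are natural, and $h$ is the binary entropy. A random sign with mean $s$ has divergence $d(s)=\log2-h(\frac{1-s}2)$ from a fair sign. We have $s^2/2\le d(s)\le s^2$, and $d(s)\sim s^2/2$ as $s\to0$.

Throughout, $K\ge2$, $X=(X_1,\dots,X_K)$, every $|\mathcal X_j|\ge2$, and **$p_X$ has full support** on $\mathcal X=\prod_j\mathcal X_j$.

**Definition 1.** Given a target channel $p_{Y|X}$, a pair $(R,C)$ is *achievable* if, for every $\delta>0$ and all large $n$, there is a code of the following form.

- The common randomness $\mu$ is independent of the sources and uniform on at most $e^{n(C+\delta)}$ values.
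- Encoder $j$ privately draws $M_j\in\{1,\dots,\Theta_j\}$ given $(X_j^n,\mu)$, where $\sum_j\log\Theta_j\le n(R+\delta)$.
- Charles draws $Y^n$ given $\mu$ and $M=(M_1,\dots,M_K)$.
- The law of $(X^n,Y^n)$ is within $\delta$ of $p_{XY}^n$ in total variation.

We write $R^*(C)$ for the infimum of the achievable $R$.

For $K=2$ this is the model of [1], except that we allow the same slack in $C$ as in $R$. The codes that we construct for $C=0$ use no common randomness at all.

**Definition 2.** A *scheme* consists of channels $p_{W_j|X_j}$ and $p_{Y|W}$, where $W=(W_1,\dots,W_K)$. It *produces* the channel
$$P(y|x)=\sum_w p(y|w)\prod_jp(w_j|x_j),$$
and its *cost* is
$$\Gamma=\sum_jI(W_j;X_j)+I(W;Y|X).$$
A *mixed scheme* consists of a finite variable $T$ independent of $X$ and a scheme for each value $t$, with channel $P_t$ and cost $\Gamma_t$. It produces $\mathbb E P_T$.

**Definition 3.** A number $\gamma\in(0,1]$ is *admissible* if there is a finite variable $Z$ such that $X_1,\dots,X_K$ are independent given $Z$ and $p(x_j|z)\ge\gamma\,p(x_j)$ for all $j,x_j,z$.

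For independent sources, $\gamma=1$ is admissible. In general, let $N_\gamma$ be the channel that independently redraws each coordinate from its marginal with probability $\gamma$. It tends to the identity as $\gamma\to0$. Since $p_X>0$, the vector $p_Z=N_\gamma^{-1}p_X$ is a PMF for small $\gamma$, and such a $\gamma$ is admissible.

## III. The Value of Common Randomness in Distributed Synthesis

### A. Repairing a Scheme

We first state the main tool.

**Lemma 1.** *Let every nonzero entry of $p_{Y|X}$ be at least $\kappa>0$. Suppose a scheme of cost $\Gamma$ produces $P$, and put*
$$\theta=\max_{x,y}|P(y|x)-p(y|x)|,\qquad \phi=\max_x\sum_{y:\,p(y|x)=0}P(y|x).$$
*Then some scheme produces $p_{Y|X}$ exactly and has cost at most*
$$\Gamma+c\,\theta^{2/(K+1)}+e(\phi).$$
*Here $e$ is bounded and $e(\phi)\to0$ as $\phi\to0$, with $e(0)=0$. Both $c$ and $e$ depend only on $p_X$, $|\mathcal Y|$ and $\kappa$.*

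The proof is in Appendix A.

### B. Main Results

**Theorem 1.** *Let $p_X$ have full support, and let $\gamma$ be admissible.*

*(a) If every nonzero entry of $p_{Y|X}$ is at least $\kappa$, then for all $C\ge0$,*
$$R^*(0)\le \frac{R^*(C)}{\gamma}+c\,C^{1/(K+1)},$$
*where $c$ depends only on $p_X,\gamma,|\mathcal Y|$ and $\kappa$.*

*(b) For every $\lambda\ge1$ there is $c'>0$ such that, for each small $C>0$, some binary-output channel with all entries at least $1/4$ satisfies*
$$R^*(0)\ge\lambda R^*(C)+c'\,C^{1/(K+1)}.$$

The channel in (b) depends on $C$ and comes from the following family. Fix a PMF $p_0>0$ on $\mathcal Y$ and a function $f$ with $\sum_yp_0(y)f(x,y)=0$ for every $x$. Let
$$p_\epsilon(y|x)=p_0(y)\bigl(1+\epsilon f(x,y)\bigr).$$
The *order* of $f$ is the least $k$ such that $f$ is a sum of functions that each depend on $y$ and at most $k$ of the $x_j$.

**Theorem 2.** *Let $p_X$ have full support, and let $f$ have order $k\ge2$. There is $\epsilon_0>0$ such that, for the target $p_\epsilon$ with $0<\epsilon\le\epsilon_0$ and for all $C\ge0$,*
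$$R^*(C)\asymp\epsilon+\left(\frac{\epsilon^{2k}}{(\epsilon^2+C)^{k-1}}\right)^{1/(k+1)}.$$
*The implied constants depend only on $p_X$, $p_0$ and $f$.*

The upper bound uses unstructured codes without binning. For fixed $p_X$, $p_0$ and $f$, algebraic codes can therefore improve only the constant.

**Example 1.** Take the example of [1]. The sources are uniform bits that differ with probability $p\in(0,\frac12]$, and $Y$ is $X_1\oplus X_2$ flipped with probability $q$. Fix $p$ and let $\epsilon=1-2q$ be small. Here $k=2$, so

| Common randomness | Order of $R^*(C)$ |
|---|---|
| $C\le\epsilon^2$ | $\epsilon^{2/3}$ |
| $\epsilon^2\le C\le\epsilon$ | $\epsilon^{4/3}C^{-1/3}$ |
| $C\ge\epsilon$ | $\epsilon$ |

At $C=\epsilon$, a code that divides the randomness between the encoders needs sum rate at least $R^*(0)-C$. This exceeds the optimum by a factor of order $\epsilon^{-1/3}$. For independent bits we also obtain the constant.

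**Proposition 1.** *In Example 1 with $p=\frac12$, as $\epsilon\to0$ with $C=o(\epsilon)$,*
$$R^*(C)\sim\tfrac32\,\epsilon^{4/3}(\epsilon^2+2C)^{-1/3}.$$

Thus randomness of rate $\frac72\epsilon^2$ asymptotically halves a sum rate of $\frac32\epsilon^{2/3}$. The proof is in Appendix B.

*Remark.* Read literally, [1, Thm. 1] would give $R^*(0)=O(\epsilon)$ in Example 1. The conflict has two causes. That statement lets the synthesized channel vary with the time-sharing variable at no charge, which [2, Thm. 1] does not allow. Its last inequality also omits the conditional information between $(W_1,W_2)$ and $Y$ given the sources, which is present in the constraints of [1] before Fourier–Motzkin elimination.

Our last result shows that a superlinear saving occurs even for a fixed channel.

**Theorem 3.** *Let $X_1,X_2$ be independent and uniform on $r\ge2$ letters. Let $Y=(J,X_J)$, where $J$ is uniform on $\{1,2\}$ and independent of the sources. For $0\le C\le\log2$, define $\pi_C\in[0,\frac12]$ by $h(\pi_C)=\log2-C$. Then*
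$$R^*(C)=\log r+h(\pi_C)+\pi_C\log(r-1).$$
*In particular, for $r\ge3$ and $C\to0$,*
$$R^*(0)-R^*(C)\sim\sqrt{C/2}\,\log(r-1).$$

## IV. Proof of the Main Results

In each proof, $c$ denotes a positive constant that may change from line to line and has only the dependence allowed in the statement. Terms $o(1)$ vanish as $\delta\to0$ with all other parameters fixed.

### A. Inner and Outer Bounds

**Proposition 2.** *If a mixed scheme produces $p_{Y|X}$ and $I(T;Y|X)\le C$, then $R^*(C)\le\mathbb E\,\Gamma_T$.*

For $K=2$ and constant $T$, this follows from the known inner bounds [6], [7].

**Proposition 3.** *Let $(R,C)$ be achievable and $\gamma$ admissible. For every $\delta>0$ there is a mixed scheme whose law of $(X,Y)$ is within $\delta$ of the target, and for which*
$$\gamma\sum_jI(X_j;W_j|T)\le R+\delta,\tag{1}$$
$$\gamma\sum_jI(X_j;W_j|T)+I(W,T;Y|X)\le R+C+\delta,\tag{2}$$
$$I(T;Y|X)\le C+\delta.\tag{3}$$

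Both propositions are proved in Appendix B.

### B. Very Noisy Channels: Proof of Theorem 2

Put $b=2/(k+1)$, $F=\max|f|$, and
$$\Phi=\epsilon^{2-b}(\epsilon^2+C)^{b-1}.$$
We must show that $R^*(C)\asymp\epsilon+\Phi$.

**Step 1: A scheme without common randomness.** Expanding in indicator functions, write
$$f(x,y)=\sum_{l=1}^Lg_l(y)\prod_{j\in A_l}\chi_{lj}(x_j),\qquad |A_l|=k,\quad|\chi_{lj}|\le1,$$
with constant factors inserted where needed. Subtracting from each $g_l$ its mean under $p_0$ does not change $f$, so we take these means to be zero.

Let $\beta=\epsilon^{1/(k+1)}$. Given $x_j$, let $W_j$ consist of independent signs $W_{lj}$ with means $\beta\chi_{lj}(x_j)$, one for each $l$ with $j\in A_l$. Set
$$p(y|w)=p_0(y)\Bigl(1+\beta\sum_lg_l(y)\prod_{j\in A_l}w_{lj}\Bigr).$$
This is a PMF for $\epsilon\le\epsilon_0$, if $\epsilon_0\le1$ is small enough. Averaging over $W$ gives $p_0(1+\beta^{k+1}f)=p_\epsilon$.

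Comparison with fair signs gives $I(W_j;X_j)\le L\beta^2$. Also $I(W;Y|X)\le\mathbb E D(p_{Y|W}\|p_0)\le c\beta^2$. The cost is therefore at most $c\epsilon^b$.

**Step 2: Concentrating the signal.** Let $T=1$ with probability $\tau\ge\epsilon/\epsilon_0$, and $T=0$ otherwise. When $T=1$, use Step 1 for $p_{\epsilon/\tau}$. When $T=0$, let $W$ be constant and draw $Y$ from $p_0$. This produces $p_\epsilon$, with
$$I(T;Y|X)\le F^2\epsilon^2/\tau,\qquad \mathbb E\,\Gamma_T\le c\,\epsilon^b\tau^{1-b}.$$
If $\tau=1$, then $I(T;Y|X)=0$. Take
$$\tau=\min\bigl\{1,\max\{\epsilon/\epsilon_0,\ F^2\epsilon^2/C\}\bigr\}\le c\Bigl(\epsilon+\frac{\epsilon^2}{\epsilon^2+C}\Bigr).$$
Proposition 2 gives $R^*(C)\le c(\epsilon+\Phi)$.

**Step 3: A product bound for the converse.** Consider a set $A$ of $k$ encoders, two letters $x_j^\pm$ for each $j\in A$, and one fixed letter for each $j\notin A$. These define points $x^s$ for $s\in\{\pm1\}^A$, and a mixed difference
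$$\Delta\varphi=2^{-k}\sum_s\Bigl(\prod_{j\in A}s_j\Bigr)\varphi(x^s).$$
We can choose them, together with $y_0$, so that $\Delta f(\cdot,y_0)\ne0$. Otherwise all mixed differences in $k$ or more variables would vanish, and inclusion–exclusion around a base point would show that $f$ has order below $k$.

Take the mixed scheme of Proposition 3 and fix $T=t$. Let $a_j^\pm$ be the law of $W_j$ given $x_j^\pm$. Let $\nu_t$ be the law of $W$ when $X=x^s$ with $s$ uniform. This is a product measure. Put
$$u_j=\frac{a_j^+-a_j^-}{a_j^++a_j^-},\qquad g(w)=p(y_0|w,t)-p_0(y_0),\qquad\sigma_t=\Delta P_t(y_0|\cdot).$$
Then $\sigma_t=\mathbb E_{\nu_t}[g\prod_{j\in A}u_j]$. By Cauchy–Schwarz and independence,
$$\sigma_t^2\le\|g\|_t^2\prod_{j\in A}\|u_j\|_t^2,\tag{4}$$
where the norms are in $L^2(\nu_t)$. Each norm is at most $1$.

Let $p_{\min}=\min_xp_X(x)$. With input uniform on $\{x_j^+,x_j^-\}$, the channel to $W_j$ has mutual information $\mathbb E_{\nu_t}d(u_j)\ge\|u_j\|_t^2/2$. This input is a mixture component of $p_{X_j}$ with weight $2p_{\min}$. Concavity of mutual information in the input law gives
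$$p_{\min}\|u_j\|_t^2\le I(X_j;W_j|T=t).\tag{5}$$
Since $\nu_t\le p_{W|T=t}/p_{\min}$, Pinsker's inequality gives
$$\mathbb E\|g\|_T^2\le c\,\mathbb E D(p_{Y|W,T}\|p_0)\le c\bigl(I(W,T;Y|X)+F^2\epsilon^2\bigr)+o(1).\tag{6}$$
Since $\Delta$ annihilates constants, it also gives
$$\mathbb E\sigma_T^2\le c\,\mathbb E D(p_{Y|X,T}\|p_0)\le c\bigl(I(T;Y|X)+F^2\epsilon^2\bigr)+o(1).\tag{7}$$

**Step 4: Averaging over $T$.** By the choice of $\Delta$, we have $\mathbb E|\sigma_T|\ge\epsilon/c-o(1)$. Because $k\ge2$, (4) implies $|\sigma_t|\le\frac12\sum_{j\in A}\|u_j\|_t^2$. With (1) and (5), this yields
$$\epsilon\le cR.\tag{8}$$
If $C\ge\epsilon$, then $\Phi\le\epsilon$ and we are done.

Otherwise, apply the AM–GM inequality to the $k+1$ factors in (4). With (2), (5), (6) and (8), we get
$$\mathbb E|\sigma_T|^b\le c(R+C+\epsilon^2)+o(1)\le cR+o(1).$$
Hölder's inequality gives
$$\mathbb E|\sigma_T|^b\ge\frac{(\mathbb E|\sigma_T|)^{2-b}}{(\mathbb E\sigma_T^2)^{1-b}}.\tag{9}$$
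By (3) and (7), the right side is at least $\Phi/c-o(1)$. Letting $\delta\to0$ gives $\Phi\le cR$. ∎

### C. Removing Common Randomness: Proof of Theorem 1

(a) Since $R^*(0)\le\log|\mathcal X|$, we may assume $C\le1$. Let $(R,C)$ be achievable, and take the mixed scheme of Proposition 3. By (2),
$$\mathbb E\,\Gamma_T\le(R+C+\delta)/\gamma.$$
Define $\theta_t$ and $\phi_t$ from $P_t$ as in Lemma 1. Pinsker's inequality and (3) give $\mathbb E\theta_T^2\le cC+o(1)$. Also $\mathbb E\phi_T=o(1)$, so $\mathbb E\,e(\phi_T)=o(1)$.

For every $t$, Lemma 1 and Proposition 2 give
$$R^*(0)\le\Gamma_t+c\,\theta_t^{2/(K+1)}+e(\phi_t).$$
Average over $t$, apply Jensen's inequality, and let $\delta\to0$. The result is
$$R^*(0)\le(R+C)/\gamma+c\,C^{1/(K+1)},$$
which proves (a).

(b) Let $p_0$ be uniform on $\{\pm1\}$. Let $f(x,y)=y\prod_j\chi_j(x_j)$, where each $\chi_j$ is a nonconstant sign. Then $f$ has order $K$. Put $b=2/(K+1)<1$ and $\epsilon=\sqrt{C/N}$. Theorem 2 gives constants $c_1,c_2>0$ with
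$$R^*(0)\ge c_1\epsilon^b,\qquad R^*(C)\le c_2\bigl(\epsilon+N^{b-1}\epsilon^b\bigr).$$
Fix $N$ with $\lambda c_2N^{b-1}\le c_1/4$. For small $C$, all entries of $p_\epsilon$ are at least $1/4$, and $R^*(0)-\lambda R^*(C)\ge c_1\epsilon^b/2$. ∎

### D. The Multiplexer: Proof of Theorem 3

**Step 1: Achievability.** Let $T$ be uniform on $\{1,2\}$. Encoder $T$ always reveals its letter. The other encoder reveals its letter with probability $a=\pi_Cr/(r-1)\le1$, and otherwise sends an erasure. If it reveals, Charles selects it with probability $(r-1)/r$. In all other cases he selects $T$.

This produces the target, with $\Pr(J\ne T)=\pi_C$ and $I(T;Y|X)=C$. The cost is
$$\log r+a\log r+h(\pi_C)-a\,h(1/r)=\log r+h(\pi_C)+\pi_C\log(r-1).$$

**Step 2: One encoder must nearly always reveal.** Apply Proposition 3 with $\gamma=1$, and write $Y=(J,\hat X)$. Then $\Pr(\hat X\ne X_J)\le\delta$.

Call encoder $j$ *unsure* if $\max_x\Pr(X_j=x|W_j,T)<1-\sqrt\delta$. The sources are independent, so this posterior is unchanged by further conditioning on $(W,Y)$. Hence the selected encoder is unsure with probability at most $\sqrt\delta$. In particular, both are unsure with probability at most $\sqrt\delta$.

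Given $T$, the two encoders are unsure independently. Let $G=G(T)$ be the encoder with the smaller conditional probability of being unsure. By Jensen's inequality, $G$ is unsure with probability at most $\delta^{1/4}$.

**Step 3: The entropy bound.** Let $B$ be the event that the other encoder is unsure. Then $\Pr(J\ne G,\,B)=o(1)$, and Fano's inequality gives
$$H(X|W,T)\le\Pr(B)\log r+o(1).$$
With probability $1-o(1)$, $\hat X$ is the most likely value of $X_J$ given $(J,W,T)$. Therefore
$$
\begin{aligned}
H(Y|W,T)&\le\Pr(B^c)\,h\bigl(\Pr(J\ne G\,|\,B^c)\bigr)+o(1)\\
&\le\Pr(B^c)\log r-\Pr(J\ne G)\log(r-1)+o(1),
\end{aligned}
$$
where we used $h(s)+s\log(r-1)\le\log r$.

The left side of (2) equals $H(X,Y)-H(X|W,T)-H(Y|W,T)$, and $H(X,Y)=2\log r+\log2+o(1)$. Thus
$$R+C\ge\log r+\log2+\Pr(J\ne G)\log(r-1)-o(1).$$
Finally, (3) gives $h(\Pr(J\ne G))\ge H(J|T)\ge\log2-C-o(1)$, so $\Pr(J\ne G)\ge\pi_C-o(1)$. This proves the formula. The expansion at $C=0$ follows from $\frac12-\pi_C\sim\sqrt{C/2}$. ∎

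## Appendix A: Proof of Lemma 1

The scheme $W=X$ produces any target at cost at most $\log|\mathcal X|$. We may therefore assume that $\theta$ and $\phi$ are below small constants. Call $y$ *allowed at $x$* if $p(y|x)>0$.

**Step 1: Removing outputs that are not allowed.** Suppose $\phi>0$, and put $\eta=\phi^{1/(2K+1)}$. In this step we compute probabilities with $X\sim\prod_jp_{X_j}$, so that the pairs $(X_j,W_j)$ are independent. An event of probability $O(\eta)$ under this law also has probability $O(\eta)$ given any $X=x$.

Let $B_j(w_j)=\{x_j:\Pr(x_j|w_j)\ge\eta\}$. Call a subset of $\mathcal X_j$ *frequent* if $B_j(W_j)$ equals it with probability at least $\eta$. Encoder $j$ appends its letter to $W_j$ if $X_j\notin B_j(W_j)$ or if $B_j(W_j)$ is not frequent. This has probability $O(\eta)$.

For small $\eta$, every letter therefore lies in some frequent set. So Charles can always name a product of frequent sets that is certain to contain $X$.

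Suppose $y$ is not allowed at some point of $\prod_jB_j(w_j)$. Given $(W,Y)=(w,y)$, that point has probability at least $\eta^K$. Hence $Y$ fails to be allowed throughout $\prod_jB_j(W_j)$ with probability at most $\phi/\eta^K=\eta^{K+1}$. Each product of frequent sets occurs with probability at least $\eta^K$, so it has an output that is allowed throughout it.

Charles keeps the old output if nothing was appended and that output is allowed throughout $\prod_jB_j(W_j)$. Otherwise he picks an output that is allowed throughout the product he has named. The new output is always allowed, and it differs from the old one with probability $O(\eta)$.

The appended symbols have entropy $O(\eta\log\frac1\eta)$. By this and Fano's inequality, the cost under $p_X$ increases by $O(\eta\log\frac1\eta)$. The error $\theta$ increases by $O(\eta)$. Both changes are absorbed into $e(\phi)$.

We may now assume $\phi=0$ and $0<\theta\le\kappa/2$. Then $P(\cdot|x)$ and $p(\cdot|x)$ have the same support $\mathcal Y_x$, and $P(y|x)\ge\kappa/2$ on it.

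**Step 2: Expressing the error through resampling.** Fix $x$, and write $W_{-j}=(W_l)_{l\ne j}$. Let $G_{j,x}(y,y')$ be the joint law, given $X=x$, of two outputs that are conditionally IID given $W_{-j}$. For $\psi:\mathcal Y_x\to\mathbb R$, define
$$(\mathcal L_x\psi)(y)=\sum_j\sum_{y'}G_{j,x}(y,y')\bigl(\psi(y)-\psi(y')\bigr).$$
This operator is symmetric and annihilates constants.

The Efron–Stein inequality [14] states that a function $V$ of independent variables $U_1,\dots,U_K$ satisfies $\operatorname{Var}V\le\sum_j\mathbb E\operatorname{Var}(V|U_{-j})$. Apply it given $X=x$, with Charles's private randomness attached to $W_1$. Removing that randomness from the conditioning only increases the right side. Thus, if $\sum_y\psi(y)=0$,
$$\langle\psi,\mathcal L_x\psi\rangle=\sum_j\mathbb E\operatorname{Var}\bigl(\psi(Y)\,|\,W_{-j}\bigr)\ge\operatorname{Var}\psi(Y)\ge\frac\kappa2\sum_y\psi(y)^2.$$
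So $\mathcal L_x$ is invertible on vectors with zero sum, and there is $\psi_x$ with
$$\mathcal L_x\psi_x=p(\cdot|x)-P(\cdot|x),\qquad\max_y|\psi_x(y)|\le c\theta.\tag{10}$$
Extend $\psi_x$ by zero outside $\mathcal Y_x$.

**Step 3: The repaired scheme.** Let $0<\beta\le\frac12$. Encoder $j$ adds two items to $W_j$, all drawn independently given $x_j$:

- For each $x_j'\in\mathcal X_j$, a sign $V_{j,x_j'}$ with mean $\beta\,\mathbf 1\{x_j=x_j'\}$.
- Its letter with probability $\beta^2$, and an erasure otherwise.

Unless exactly one letter is revealed, Charles acts as before. Each given encoder $j$ is the only one to reveal with probability $a=\beta^2(1-\beta^2)^{K-1}$. In that case Charles computes
$$\hat\psi(y)=\sum_{x':\,x'_j=x_j}\psi_{x'}(y)\prod_{l\ne j}\frac{V_{l,x'_l}}{\beta}.$$
Given $X=x$, this has mean $\psi_x(y)$ and is independent of $W$. Moreover, $|\hat\psi|\le c\theta\beta^{1-K}$.

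Since he knows $x_j$, Charles can draw two fresh copies of $W_j$. He combines each with $W_{-j}$ and decodes, obtaining $(Y',Y'')\sim G_{j,x}$. He outputs $Y'$ with probability
$$\frac12+\frac{\hat\psi(Y')-\hat\psi(Y'')}{2a},$$
and $Y''$ otherwise. This number lies in $[0,1]$ if $\beta^{K+1}=c_0\theta$ for a large constant $c_0$.

By symmetry of $G_{j,x}$, the output law on this event is
$$P(y|x)+\frac1a\sum_{y'}G_{j,x}(y,y')\bigl(\psi_x(y)-\psi_x(y')\bigr).$$
Averaging over all events gives $P+\mathcal L_x\psi_x$, which is the target by (10).

**Step 4: The cost.** The added items increase $I(W_j;X_j)$ by at most $\beta^2(|\mathcal X_j|+\log|\mathcal X_j|)$. The remaining term of the cost is $H(Y|X)-H(Y|W)$. Its first part changes by at most $c\theta$, since all nonzero entries are at least $\kappa/2$.

With probability at least $1-K\beta^2$, independently of $W$, no letter is revealed and the decoder is unchanged. So $H(Y|W)$ decreases by at most $K\beta^2\log|\mathcal Y|$. The total increase is at most $c(\beta^2+\theta)\le c\,\theta^{2/(K+1)}$. ∎

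## Appendix B: Proof of Propositions

### A. Proof of Proposition 1

Use signs in place of bits, so that the target is $\mathbb E[Y|X]=\epsilon X_1X_2$. Apply Proposition 3 with $\gamma=1$, and put
$$u_j=\mathbb E[X_j|W_j,T],\qquad g=\mathbb E[Y|W,T],\qquad\sigma_T=\mathbb E[YX_1X_2|T]=\mathbb E[gu_1u_2|T].$$
Given $T$, the variables $u_1$ and $u_2$ are independent. Up to $o(1)$, we have $\mathbb E\sigma_T=\epsilon$, while (2), Cauchy–Schwarz and AM–GM give
$$R+C+d(\epsilon)\ge\mathbb E[d(u_1)+d(u_2)+d(g)]\ge\tfrac12\mathbb E[u_1^2+u_2^2+g^2]\ge\tfrac32\mathbb E|\sigma_T|^{2/3}.$$
Similarly, (3) gives $C+d(\epsilon)\ge\mathbb E\,d(\sigma_T)\ge\frac12\mathbb E\sigma_T^2$. By (9),
$$R\ge\tfrac32\epsilon^{4/3}\bigl(2C+2d(\epsilon)\bigr)^{-1/3}-C-d(\epsilon).$$
The last two terms are negligible when $C=o(\epsilon)$.

For achievability, choose $s\ge\epsilon$ with $d(s)/s=(C+d(\epsilon))/\epsilon$. Then $s\to0$ and $s\sim(\epsilon^2+2C)/\epsilon$. Let $T=1$ with probability $\tau=\epsilon/s$. When $T=1$, use signs with
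$$\mathbb E[W_j|X_j]=s^{1/3}X_j,\qquad\mathbb E[Y|W]=s^{1/3}W_1W_2.$$
Otherwise let $W$ be constant and $Y$ fair. This produces the target, with $I(T;Y|X)=\tau d(s)-d(\epsilon)=C$. Its cost is at most $3\tau d(s^{1/3})\sim\frac32\epsilon s^{-1/3}$, which matches the lower bound. ∎

### B. Proof of Proposition 2

First let $T$ be constant. We use change of measure soft covering, as in [1], with reference measure $\prod_jp_{W_j}$. Let $\Theta_j=\lceil e^{nR_j}\rceil$, where
$$R_j=H(W_j)-H(W_j|X,Y,W_1,\dots,W_{j-1})+\delta.$$
These rates sum to $\Gamma+K\delta$. For every nonempty set $A$ of encoders,
$$\sum_{j\in A}R_j\ge D_A+\delta,\qquad D_A=\sum_{j\in A}H(W_j)-H(W_A|X,Y).$$
Draw the codewords $w_j^n(m_j)$ independently from $p_{W_j}^n$. Define
$$\ell_A=\frac{p^n(w_A^n|x^n,y^n)}{\prod_{j\in A}p^n(w_j^n)},$$
and let $\Lambda(x^n,y^n)$ be the average of $\ell_{\{1,\dots,K\}}$ over all tuples of codewords. It has mean $1$.

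Discard the terms for which some $\ell_A>e^{n(D_A+\delta/2)}$. By the law of large numbers, their expected contribution under $p_{XY}^n$ tends to zero.

Among the remaining terms, two that share no codeword are independent. If two share exactly the codewords in $A$, integrating out the other codewords of the second shows that their product has mean at most $e^{n(D_A+\delta/2)}$. Such pairs form a fraction at most $\prod_{j\in A}\Theta_j^{-1}$ of all pairs. The variance of the remaining part is therefore at most $2^Ke^{-n\delta/2}$. Hence there are codebooks with $\mathbb E_{p_{XY}^n}|\Lambda-1|\to0$.

Encoder $j$ chooses $m_j$ with probability proportional to $p^n(w_j^n(m_j)|x_j^n)/p^n(w_j^n(m_j))$, and arbitrarily if all these weights vanish. Charles applies $p_{Y|W}^n$. Given $x^n$, the output law is $p^n(y^n|x^n)\Lambda(x^n,y^n)$, normalized to have mass one. Normalization at most doubles its $\ell_1$ distance from $p^n(\cdot|x^n)$, and the same bound holds trivially if the mass is zero. Thus $R^*(0)\le\Gamma$.

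For general $T$, draw $\lfloor e^{n(C+\delta)}\rfloor$ sequences $t^n(\mu)$ independently from $p_T^n$. Their rate exceeds $I(T;X,Y)=I(T;Y|X)$. By the soft covering lemma [3], [4], the average over $\mu$ of $\prod_ip_X(x_i)P_{t_i(\mu)}(y_i|x_i)$ then converges to $p_{XY}^n$ in expected total variation.

All but a vanishing fraction of these sequences are typical. For each typical one, use the code above for $P_t$ on the positions where $t_i(\mu)=t$. The sum rate can be made arbitrarily close to $\mathbb E\,\Gamma_T$. ∎

### C. Proof of Proposition 3

Take a code with sufficiently small slack in Definition 1. Here $o(1)$ vanishes with that slack. Adjoin the memoryless sequence $Z^n$ of Definition 3, conditionally independent of $(\mu,M,Y^n)$ given $X^n$.

Let $i$ be a uniform time index, and let $(X,Y,Z)$ be the letters at time $i$. Set
$$T=\bigl(\mu,\ i,\ (Z_l)_{l\ne i}\bigr),\qquad W_j=M_j.$$
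Then $T$ is independent of $(X,Z)$. Given $(T,X,Z)$, the messages are independent, and the law of $W_j$ depends only on $(T,X_j)$. The output is drawn given $(M,\mu,i)$. So this is a mixed scheme, and its law of $(X,Y)$ is within $o(1)$ of the target.

Conditional independence given $Z^n$ yields
$$
\begin{aligned}
\tfrac1nI(X^n;M|\mu)&\ge\tfrac1n\sum_jI(X_j^n;M_j|\mu,Z^n)\\
&\ge\sum_jI(X_j;W_j|T,Z)\ \ge\ \gamma\sum_jI(X_j;W_j|T).
\end{aligned}\tag{11}
$$
The last step uses $p(x_j|z)\ge\gamma p(x_j)$ and concavity in the input law. This proves (1).

By continuity of entropy in total variation,
$$H(Y|X,T)\ge\tfrac1nH(Y^n|X^n,\mu)\ge H(Y|X)-C-o(1),\tag{12}$$
which proves (3).

Finally, $\frac1nH(Y^n|M,\mu)\le H(Y|W,T)$. Together with (12), this gives
$$\tfrac1nI(Y^n;M|X^n,\mu)\ge I(W,T;Y|X)-C-o(1).$$
Adding (11) and using $I(X^n,Y^n;M|\mu)\le n(R+o(1))$ proves (2). ∎
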